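\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks

\begin{document}
\title{Buffer-Aware Coding with Feedback: The Delay-Power Tradeoff over All Codes at Large Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cross-layer scheduling treats the physical layer as a table that lists the power needed for each rate. In this paper, we remove the table and minimize the power over all causal codes. Bounded i.i.d.\ batches of bits, whose size has variance $\sigma_a^2$, are sent over a memoryless channel with noiseless feedback. Both ends know the batch sizes and share randomness. The average delay is at most $D$ and the bit error rate at most $D^{-k}$, for a fixed $k\ge3$. For a discrete channel that satisfies a regularity condition, we identify a channel variance $V=\sigma_0^2+(\sigma_Z-\sigma_Y)^2$, which is built from three components of the information density and differs from the channel dispersion. It is proved that as $D\to\infty$ the least power exceeds the Shannon limit by $(C(\sigma_a^2+V)^2+o(1))/D^2$, with an explicit $C$, provided that $\sigma_Y\le\sigma_Z$ or $\sigma_Z=0$. For the other regular channels this expression is achievable, and it is optimal to within a factor of 20 in delay. For the Gaussian channel it is exact with $V=0$.
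\end{abstract}

\section{Introduction}
A transmitter with bursty traffic can save power by letting data wait. The resulting tradeoff is usually studied under the assumption that $m$ bits can be delivered within one timeslot at a known power $P_m$. If this table describes a modulation scheme, it says nothing about better codes. If it is Shannon's formula, it presupposes a long codeword in every timeslot. In neither case do we learn the least power with which a given channel can deliver the traffic at a given delay.

Much is known within the table model. Berry and Gallager showed in \cite{berry} that for strictly convex power functions the excess power at average delay $D$ is at least of order $D^{-2}$. Neely extended this square-root law to downlinks and attained it up to logarithmic factors in \cite{neely}. The orders for piecewise linear tables were studied in \cite{vineeth}. Our starting point is the work of Chen and Chen \cite{chen15}, continued with Lee and Shroff in \cite{chen17}. They obtained the whole tradeoff curve of a static link with a finite buffer, and showed that it is attained by threshold-based probabilistic scheduling.

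On the coding side, capacity is achieved with feedback by the schemes of Horstein \cite{horstein} and of Schalkwijk and Kailath \cite{sk}, which are instances of posterior matching \cite{sf11}. For a single message, variable-length feedback codes have zero dispersion \cite{ppv}. Error exponents for streaming with feedback were investigated in \cite{sahai,guo}. The use of feedback to steer the fluctuations of the information density in block coding was developed in \cite{wagner,mahmood}. To our knowledge, no earlier work determines how fast the power of the best code approaches the Shannon limit as the average delay of a queue grows.

We study this question for memoryless channels with noiseless feedback, when both ends know the arrival counts and share randomness, and the bit error rate is $D^{-k}$ with $k\ge3$. Let $\lambda$ and $\sigma_a^2$ be the mean and the variance of the arrivals. Let $P_0$ be the Shannon limit at rate $\lambda$, and $\kappa$ its second derivative with respect to the rate. With an unlimited buffer, the main result is
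\begin{align}
\lim_{D\to\infty}(\lambda D)^2\big(P^*(D)-P_0\big)=\frac{2|a_1|^3}{27}\,\kappa\,(\sigma_a^2+V)^2,
\qquad V=\sigma_0^2+(\sigma_Z-\sigma_Y)^2, \label{main}
\end{align}
where $a_1\approx-2.338$ is the first zero of the Airy function. The numbers $\sigma_0,\sigma_Y,\sigma_Z$ are single-letter parameters of the channel. For the binary symmetric channel, $\sigma_0=0$, while $\sigma_Z$ and $\sigma_Y$ are the standard deviations of the self-information of the noise and of the output.

We prove (\ref{main}) for the regular discrete channels of Section III when $\sigma_Y\le\sigma_Z$ or $\sigma_Z=0$, and for the Gaussian channel with $V=0$. Thus a channel acts on the queue like additional burstiness of variance $V$, which the table model does not see. When $0<\sigma_Z<\sigma_Y$, we prove that (\ref{main}) is achievable and optimal to within a factor of 20 in delay, but we do not determine the exact constant.

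Two ideas lead to $V$. In the code, the composition of each input block is matched to the noise of the previous block. This cancels part of the fluctuation in the delivered information and leaves the output distribution unchanged. In the converse, a scaling limit of an arbitrary code is driven repeatedly by its own output, and a geometric average of the copies shows that no more can be cancelled.

The paper proceeds as follows. Section II gives the model and Section III defines $V$. The codes are constructed in Section IV. Section V proves the lower bound and treats the Gaussian channel. Section VI evaluates an example, and Section VII concludes.

\section{System Model}
In timeslot $n$, $a[n]$ bits arrive. The $a[n]$ are i.i.d.\ on $\{0,\dots,A\}$ with mean $\lambda>0$ and variance $\sigma_a^2$. The Bernoulli packets of \cite{chen15} have $\lambda=\alpha A$ and $\sigma_a^2=\alpha(1-\alpha)A^2$. The bits themselves are fair and independent of each other and of the $a[n]$. Logarithms are to base 2.

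Each timeslot is one use of a memoryless channel $W(y|x)$, and input $x$ costs power $c(x)$. The two ends share an independent random variable $\omega$. The input $X_n$ is an arbitrary function of $\omega$, the counts $a[1],\dots,a[n]$, the bits that have arrived, and $Y_1,\dots,Y_{n-1}$. After observing $Y_n$, the receiver releases final estimates of the $s[n]$ oldest bits that it has not yet released. The number $s[n]$ and the estimates are functions of $\omega$, $a[1],\dots,a[n]$ and $Y_1,\dots,Y_n$. The number of waiting bits evolves as
\begin{align}
q[n]=q[n-1]+a[n]-s[n],\qquad q[0]=0,
\end{align}
and must stay in $[0,Q]$. There is no restriction on computation or on the memory used for it.

The average power is the upper limit of the time averages of $\E c(X_n)$. The average delay and the bit error rate are defined in the same way from $\E q[n]/\lambda$ and from the expected number of wrong bits released per timeslot, divided by $\lambda$.

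Fix $k\ge3$ and $b\in(0,\infty]$. Denote $N=\lambda D$ and let $Q=bN$, so that $b=\infty$ is an unlimited buffer. Denote by $P^*(D)$ the infimum of the average power over all codes with average delay at most $D$ and bit error rate at most $D^{-k}$.

The buffer enters the results through the least Fisher information
\begin{align}
J(b)=\inf\Big\{4\int\psi'^2:\ \psi\in H^1(\mathbb R),\ \psi=0\text{ outside }[0,b],\ \int\psi^2=1,\ \int x\psi^2\le1\Big\}.
\end{align}
For $b\le2$, Wirtinger's inequality gives $J(b)=4\pi^2/b^2$. On the half-line, the lowest Dirichlet eigenvalue of $-\psi''+\eta x\psi$ is $|a_1|\eta^{2/3}$. Hence $\int\psi'^2\ge\max_\eta(|a_1|\eta^{2/3}-\eta)$, with equality for a scaled Airy function, and $J(\infty)=16|a_1|^3/27$.

\section{The Channel Variance}
Until Theorem \ref{thm_gauss} the alphabets are finite. Let $p$ be an input distribution with mutual information $\lambda$, support $\mathcal X_0$, output distribution $\nu$ and power $P_0$. Denote
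\begin{align}
j(x,y)=\log\frac{W(y|x)}{\nu(y)},\qquad d(x)=\sum_yW(y|x)j(x,y).
\end{align}
We call the channel \emph{regular} at rate $\lambda$ if $p$ can be chosen so that the following hold.
\begin{enumerate}
\item For some $\gamma>0$, the function $\delta(x)=\lambda+\gamma(c(x)-P_0)-d(x)$ is zero on $\mathcal X_0$ and positive elsewhere.
\item The rows $W(\cdot|x)$, $x\in\mathcal X_0$, are linearly independent, and $c$ is not constant on $\mathcal X_0$.
\end{enumerate}
The first condition is the strict form of the Kuhn--Tucker condition, so $P_0$ is the least power at which the capacity reaches $\lambda$. It also implies that outputs with $\nu(y)=0$ never occur, and we delete them. The second condition excludes corners and linear pieces of the capacity-cost function.

Let $(X,Y)\sim p\times W$, and denote by $\mathcal T\subset L^2(\nu)$ the space of functions $\E[f(X)|Y=\cdot\,]$ with $\E f(X)=0$. A zero-mean function of $Y$ is orthogonal to $\mathcal T$ exactly when its conditional mean given $X$ vanishes. By linear independence of the rows and projection onto $\mathcal T$, there is a unique $g\in\mathcal T$ with
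\begin{align}
\E[g(Y)|X=x]=d(x)-\lambda,\qquad x\in\mathcal X_0 .
\end{align}
It is nonzero because $c$ is not constant on $\mathcal X_0$. Write $\E[j|Y]-\lambda=g_1(Y)+g_0(Y)$ with $g_1\in\mathcal T$ and $g_0\perp\mathcal T$, and define $\zeta$ by
\begin{align}
j(x,y)=\lambda+g_0(y)+g(y)+\zeta(x,y). \label{split}
\end{align}
Then $\E[g_0|X]=\E[\zeta|X]=0$ and $\E g_0g=\E g_0\zeta=0$. We set
\begin{align}
\sigma_0^2=\E g_0^2,\quad \sigma_Y^2=\E g^2,\quad \sigma_Z^2=\E\zeta^2,\quad
V=\sigma_0^2+(\sigma_Z-\sigma_Y)^2,\quad \kappa=\frac{\log e}{\gamma\sigma_Y^2}.
\end{align}
If $j$ depends on the output alone, as for noiseless and erasure channels, then $\sigma_Z=0$.

To adapt the rate, choose a zero-mean $f_g$ with $\E[f_g|Y]=g/\sigma_Y^2$. The input distribution $p(1+tf_g)$ has output distribution $\nu(1+tg/\sigma_Y^2)$, and gives $d(X)$ the mean $\lambda+t$. Its power is therefore $P_0+t/\gamma$, and its mutual information is $\lambda+t-t^2\log e/(2\sigma_Y^2)+O(t^3)$. After reparametrization we obtain a smooth family $p_\theta$, for $\theta$ near 0, with output distributions $\nu_\theta$, mutual information $\lambda+\theta$, and power
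\begin{align}
P_0+\theta/\gamma+\kappa\theta^2/2+O(|\theta|^3). \label{power}
\end{align}

\section{Buffer-Aware Coding Strategies}
A \emph{strategy} of length $T$ chooses each of $T$ inputs as a function of the preceding outputs. There are finitely many of them. We first show that a random strategy can bring the variance of the information density down to $V$ at no cost in rate or power.

\begin{lemma}\label{lem_strategy}
Let the channel be regular and let $\eta>0$. There are $T$ and distributions $\mu_\theta$ on the strategies of length $T$, Lipschitz in $\theta$ near 0, with the following properties.

1) Under $\mu_\theta$, each input has distribution $p_\theta$, and the outputs are i.i.d.\ with distribution $\nu_\theta$.

2) Under $\mu_0$, $V_T=T^{-1}\Var\sum_{i=1}^Tj(X_i,Y_i)$ is at most $V+\eta$.
\end{lemma}

\begin{IEEEproof}
Choose a zero-mean $f$ with $\E[f|Y]=g_1+(\sigma_Z/\sigma_Y-1)g$. Denote $h=g_0-(\sigma_Z/\sigma_Y-1)g$, and define $\tilde f$ by
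\begin{align}
j(x,y)-\lambda=h(y)+f(x)-\tilde f(x,y). \label{cob}
\end{align}
Then $\E h^2=V$ and $\E[\tilde f|Y]=0$. Expanding $\E\zeta^2$ gives $\Var j=\sigma_Z^2-\sigma_Y^2+\sigma_0^2+2\E gg_1$. Also $\E jf=\E gf=\E gg_1+\sigma_Z\sigma_Y-\sigma_Y^2$. Hence $\Var j-2\E jf=V$, and
\begin{align}
\E\tilde f^2=\Var(j-f)-\E h^2=\E f^2. \label{equalvar}
\end{align}

1) Let $T=L\tau$ and use $L$ blocks of length $\tau$. Denote by $F_l$ and $\tilde F_l$ the sums of $f$ and $\tilde f$ over block $l$. The first input block has distribution $p_\theta^\tau$. Given the output of block $l$, consider two distributions on input blocks. One is the posterior of input block $l$ under $(p_\theta\times W)^\tau$, ordered by the value of $\tilde F_l$. The other is $p_\theta^\tau$, ordered by the sum of $f$. Ties are broken in a fixed way. Couple the two through a common uniform quantile, and draw input block $l+1$ from this coupling, conditionally on the actual input block $l$.

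Suppose that input block $l$ has distribution $p_\theta^\tau$ and is independent of the earlier outputs. Then the posterior just used is its true conditional distribution given all outputs so far. Hence input block $l+1$ has the same two properties, and 1) follows by induction. Making the draws in advance for every possible history gives a distribution $\mu_\theta$ on strategies. The orders do not depend on $\theta$, so $\mu_\theta$ is Lipschitz.

2) Let $\theta=0$. Given the output of block $l$, $\tilde F_l/\sqrt\tau$ is a normalized sum of independent, bounded, centered terms, and its variance tends in probability to $\E\tilde f^2$. By the central limit theorem and (\ref{equalvar}), its conditional distribution and the distribution of $F_{l+1}/\sqrt\tau$ approach the same Gaussian in quadratic Wasserstein distance. The distance between them is bounded, and the quantile coupling attains it. Thus $\E(F_{l+1}-\tilde F_l)^2=o(\tau)$. By (\ref{cob}),
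\begin{align}
\sum_{i=1}^T(j(X_i,Y_i)-\lambda)=\sum_{i=1}^Th(Y_i)+F_1-\tilde F_L+\sum_{l<L}(F_{l+1}-\tilde F_l).
\end{align}
The $L^2$ norm of the right side is at most $\sqrt{TV}+2\sqrt{\tau\E f^2}+L\cdot o(\sqrt\tau)$. Choose $L$ large and then $\tau$ large.
\end{IEEEproof}

Next we choose the rate as a function of the backlog. The drift below is the one known to confine a Brownian motion with least energy, cf.\ \cite{lifshits}. We need it for a walk that is observed with a lag.

Call $\psi$ \emph{admissible} if it is supported on a compact interval inside $(0,b)$, is smooth and positive in the interior, is linear near each endpoint and vanishes there, and satisfies $\int\psi^2=1$ and $\bar x=\int x\psi^2<1$. Admissible functions approach the infimum $J(b)$. Indeed, one can contract, truncate and mollify a nonnegative competitor, add a small function of the required shape, and normalize.

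Denote $m=\lceil\log^2N\rceil$ and $n_0=\lceil N^{k+2}\rceil$. A quantity is \emph{negligible} if it decays faster than every power of $N$.

\begin{lemma}\label{lem_steer}
Let $\psi$ be admissible and $w\ge0$. There are functions $\beta_N=O(m)$ with the following property. Let $S_0=\lfloor N\bar x\rfloor$. Suppose that $S_{n+1}-S_n$ is bounded by a constant and has, given the past, mean
\[
u_n=N^{-1}\beta_N\big(S_{(n-m)^+}/N\big)
\]
and second moment $w+O(|u_n|)$. Then, except with negligible probability, $S_n/N$ stays in a fixed compact subinterval of $(0,b)$ for $n\le n_0$. Moreover, with $\langle\cdot\rangle$ denoting the expectation averaged over $n<n_0$,
\begin{align}
\langle S_n\rangle/N\to\bar x,\qquad \langle u_n\rangle=O(N^{-3}),\qquad N^2\langle u_n^2\rangle\le w^2\int\psi'^2+o(1).
\end{align}
\end{lemma}

\begin{IEEEproof}
If $w=0$, take $\beta_N=0$, so that $S_n$ is constant. Let $w>0$. Fix a smooth convex increasing $\chi$ with $\chi(y)=e^y/4$ for $y\le0$ and $\chi(y)=y$ for $y\ge1$. Near an endpoint, $\psi$ is a multiple of the signed inward distance $y$. Replace $y$ by $\chi(my)/m$, both there and beyond the endpoint. This gives a positive function $\psi_N$ on $\mathbb R$. Set $\beta_N=w\psi_N'/\psi_N$. Its $i$th derivative is $O(m^{i+1})$.

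At any fixed positive distance outside the support of $\psi$, and for large $N$, the drift is $wm/N$ inwards. For a small constant $c_0$, the process $\exp(-c_0mS_n/N)$ is therefore a supermartingale on the left, and $\exp(c_0mS_n/N)$ is one on the right. An excursion travels a further fixed distance with probability $e^{-\Omega(m)}$. A union bound over its starting time proves the first claim. It follows that $\langle u_n\rangle=\E(S_{n_0}-S_0)/n_0=O(N^{-3})$.

Denote $x_n=S_n/N$. The lag changes $Nu_n$ by $O(m^3/N)$. Let the first three derivatives of $\Phi$ be bounded by a power of $m$. Expanding $\Phi(x_{n+1})-\Phi(x_n)$ to second order and summing over $n$ gives
\begin{align}
\big\langle\beta_N(x_n)\Phi'(x_n)+\tfrac w2\Phi''(x_n)\big\rangle\to0. \label{gen}
\end{align}
Take $\Phi'=\beta_N$. We have $\beta_N^2+w\beta_N'=w^2\psi_N''/\psi_N\ge w^2\psi''/\psi$, where $\psi''/\psi$ is extended by zero to a bounded continuous function. Hence
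\begin{align}
\langle\beta_N^2(x_n)\rangle\le-w^2\langle(\psi''/\psi)(x_n)\rangle+o(1). \label{energy}
\end{align}
In particular the left side is bounded. Any weak limit of the averaged distributions of $x_n$ is therefore carried by the open interval $\{\psi>0\}$. Taking $\Phi'=\phi/\psi^2$ in (\ref{gen}), with $\phi$ smooth and compactly supported in that interval, shows that $\phi'/\psi^2$ has zero mean under the limit. So the limit has density $\psi^2$. This gives $\langle x_n\rangle\to\bar x$, and the right side of (\ref{energy}) tends to $-w^2\int\psi\psi''=w^2\int\psi'^2$.
\end{IEEEproof}

It remains to let the data select the strategies. We use posterior matching with the random rotation of Li and El Gamal \cite{li}; see also \cite{sf16}.

\begin{theorem}\label{thm_upper}
For every regular channel,
\[
\limsup_{D\to\infty}N^2\big(P^*(D)-P_0\big)\le\kappa J(b)(\sigma_a^2+V)^2/8 .
\]
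\end{theorem}

\begin{IEEEproof}
Fix an admissible $\psi$ and the strategies of Lemma \ref{lem_strategy}. Take $\beta_N$ from Lemma \ref{lem_steer} with $w=T(\sigma_a^2+V_T)$. The code restarts in every frame of $n_0$ steps, and each step has $T$ timeslots. The proof has four parts.

1) \emph{An ideal code.} Let $\Theta\in[0,1]$ have as binary digits $\lfloor N\bar x\rfloor$ dummy bits, followed by the data bits that arrive from the start of the frame onwards. The dummy bits come from a part of $\omega$ that the receiver ignores. Denote by $A_n$ the number of digits available after step $n$. For now, let the encoder know all of $\Theta$.

Denote by $\pi_n$, $F_n$ and $\hat\Theta_n$ the receiver's posterior density, distribution function and median after step $n$. With $n'=(n-m)^+$, both ends compute
\begin{align}
\hat S_n=A_{n'}-\log\pi_{n'}(\hat\Theta_n),\qquad \theta_n=-\beta_N(\hat S_n/N)/(TN).
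\end{align}
Fix an output $y_0$ for which $W(y_0|x)$ is not constant on $\mathcal X_0$, and order the strategies by the value of $W(y_0|x)$ at their first input. In step $n+1$ the encoder uses the quantile of $\mu_{\theta_n}$ at level $F_n(\Theta)+R_{n+1}\bmod1$, where $R_{n+1}$ is a fresh shared uniform variable.

The level is uniform given the receiver's past and $R_{n+1}$. By Bayes' rule and Lemma \ref{lem_strategy}, $I_n=\log\pi_n(\Theta)$ therefore increases in this step by $\sum_i\log(W(Y_i|X_i)/\nu_{\theta_n}(Y_i))$, which is bounded. The level is also uniform given the past and $\Theta$. Under this conditioning, the increment of $S_n=A_n-I_n$ has mean $-T\theta_n$ and second moment $w+O(|\theta_n|)$.

2) \emph{The receiver learns the past.} As a function of $\Theta$, the strategy of each step changes at $O(1)$ points, which we call cuts. The cuts of the first $n$ steps divide $[0,1]$ into $O(n_0)$ cells, and $\pi_n$ is constant on each cell.

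Fix the receiver's past and a point $\vartheta$ with $0<F_n(\vartheta)<1$. Let $G(r)$ be the probability that the first output of the next step is $y_0$ when the level is $r$, minus $\nu_{\theta_n}(y_0)$. Then $G$ is nondecreasing, $|G|\le1$, $\int_0^1G=0$, and $\int_{1/2}^1G\ge c_1$ for a constant $c_1>0$.

Condition on the less likely of the events $\{\Theta<\vartheta\}$ and $\{\Theta>\vartheta\}$. Given $R_{n+1}$, the level is uniform on an arc of length at most $1/2$. With probability $c_1/4$, the right endpoint $r$ of the arc lies in $[1-c_1/4,1]$. The mean of $G$ on the arc is then at least its mean on $[r-1/2,r]$, which is at least $c_1$. Hence the conditional distributions of the rotation and the outputs under the two events are at total variation distance at least $c_1^2/4$. Their Bhattacharyya coefficient is thus at most a constant $\varrho<1$, which means that
\begin{align}
\E\Big[\sqrt{F_{n+1}(\vartheta)(1-F_{n+1}(\vartheta))}\,\Big|\,\text{receiver's past}\Big]\le\varrho\sqrt{F_n(\vartheta)(1-F_n(\vartheta))}.
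\end{align}

The posterior probability that $\vartheta$ lies weakly between $\Theta$ and $\hat\Theta_n$ is at most $2\sqrt{F_n(\vartheta)(1-F_n(\vartheta))}$. For a cut made in the first $n-m$ steps, the expectation of this bound is at most $\varrho^m$. Therefore, except with negligible probability, $\Theta$ and $\hat\Theta_n$ lie in the same cell of step $n'$ for every $n\le n_0$. Since that cell has posterior mass at most 1,
\begin{align}
\hat S_n=S_{n'},\qquad |\hat\Theta_n-\Theta|\le2^{-I_{n'}}. \label{track}
\end{align}
Consider the walk that follows $S_n$ until the first equality fails, and then continues with the correct control. It satisfies the hypotheses of Lemma \ref{lem_steer}, and differs from $S_n$ with negligible probability. Hence the conclusions of that lemma hold for $S_n$ and $u_n=-T\theta_n$.

3) \emph{The actual code.} In a cell where the density is $\pi_n$, the points within $2^{-m}/\pi_n$ of the ends have posterior mass at most $2^{1-m}$. So, except with negligible probability, $\Theta$ is farther than $2^{-I_n-m}$ from the ends of its cell for every $n\le n_0$. Since $S_n$ stays of order $N$, we also have $A_n\ge I_{n+1}+m$. Truncating $\Theta$ to $A_n$ digits then does not change the strategy of step $n+1$. The actual encoder uses this truncation. It is causal, and it agrees with the ideal encoder throughout the frame except with negligible probability.

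After step $n$, the receiver releases the outstanding data digits of $\hat\Theta_n$ with index $l\le I_{n'}-m$, where it computes $I_{n'}$ as $\log\pi_{n'}(\hat\Theta_n)$. Under (\ref{track}), digit $l$ can be wrong only if $\Theta$ is within $2^{-l-m}$ of a multiple of $2^{-l}$. This has probability $2^{1-m}$. The number of waiting bits is at most $S_n+O(m)$.

The receiver never releases more bits than have arrived. It releases guesses if necessary to keep $q\le b'N$, where $b'\le b$ is a finite constant above the compact interval of Lemma \ref{lem_steer}. These two rules take effect with negligible probability. At the end of the frame, it guesses the $O(N)$ remaining bits.

4) \emph{Performance.} The bit error rate is $O(N/n_0)=o(D^{-k})$. The average of $q$ is at most $(\bar x+o(1))N$. So the code is feasible for large $D$. By (\ref{power}) and Lemma \ref{lem_steer}, its power is at most
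\[
P_0+N^{-2}\Big(\frac\kappa2(\sigma_a^2+V_T)^2\int\psi'^2+o(1)\Big).
\]
Finally, let $\eta\to0$ in Lemma \ref{lem_strategy} and let $4\int\psi'^2\to J(b)$.
\end{IEEEproof}

\section{Lower Bound for All Codes}
We now bound the power of an arbitrary code. The first step is the energy needed to confine a Gaussian walk.

\begin{lemma}\label{lem_fisher}
Let $w,K\ge0$. Suppose that for arbitrarily small $t>0$, with $L=\lceil t^{-2}\rceil$, there are random variables $x_0,\dots,x_L\in[0,b]$ with $\E x_l\le1$ and
\[
x_l-x_{l-1}=\xi_l-U_l+R_l .
\]
Suppose also that $\xi_l\sim\mathcal N(0,wt)$ is independent of $x_{l-1}$, that $\E U_l^2\le Kt^2$, and that $\sum_l\E|R_l|\le1$. Then $K\ge w^2J(b)/4$.
\end{lemma}

\begin{IEEEproof}
Assume $w>0$. Let $\phi$ be smooth with compact support, and let $\Phi'=\phi$. By Taylor's formula,
\[
\E\Phi(x_l)-\E\Phi(x_{l-1})=\tfrac{wt}2\E\phi'(x_{l-1})-\E\phi(x_{l-1})U_l+O(t^{3/2}+\E|R_l|).
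\]
Sum over $l$, divide by $Lt$, and apply the Cauchy--Schwarz inequality. As $t\to0$, the averaged distributions of $x_0,\dots,x_{L-1}$ have a weak limit point $\mu$ on $[0,b]$ with mean at most 1. It satisfies
\[
\Big(\int\phi'\,d\mu\Big)^2\le\frac{4K}{w^2}\int\phi^2\,d\mu\qquad\text{for all }\phi .
\]
By \cite[Ch.~4, Thm.~4.2]{huber}, such an inequality implies that $\mu$ has an absolutely continuous density $\psi^2$ whose Fisher information $4\int\psi'^2$ is at most $4K/w^2$.
\end{IEEEproof}

\begin{theorem}\label{thm_lower}
For every regular channel,
\[
\liminf_{D\to\infty}N^2\big(P^*(D)-P_0\big)\ge\kappa J(b)w^2/8,
\]
where $w=\sigma_a^2+V$ if $\sigma_Y\le\sigma_Z$ or $\sigma_Z=0$, and $w=\max\{\sigma_a^2+\sigma_0^2,\ (\sigma_a^2+V)/(2\pi^2)\}$ otherwise.
\end{theorem}

\begin{IEEEproof}
Take feasible codes with $N\to\infty$ and power at most $P_0+(\Gamma+o(1))N^{-2}$, and denote $K=2\Gamma/\kappa$. We must show that $K\ge w^2J(b)/4$. The first two parts extract a scaling limit, and the other three treat the cases.

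1) \emph{The information backlog.} Let $\mathcal G_n$ be generated by $\omega$, the counts and outputs up to timeslot $n$, and the true values of the bits released up to timeslot $n$. Let $\mathcal F_n$ contain all data bits in addition. Denote by $S_n$ the self-information of the $q[n]$ waiting bits given $\mathcal G_n$. Then
\begin{align}
S_n\ge0,\qquad \E[S_n|\mathcal G_n]\le q[n],\qquad \Pr\{S_n>q[n]+r\}\le2^{-r}. \label{Sbounds}
\end{align}
Let $\nu_n$ be the distribution of $Y_n$ given $\mathcal G_{n-1}$ and $a[n]$. By Bayes' rule,
\begin{align}
S_n-S_{n-1}=a[n]-\log\frac{W(Y_n|X_n)}{\nu_n(Y_n)}-\ell_n, \label{dyn}
\end{align}
where $\ell_n\ge0$ is the self-information of the bits released in timeslot $n$, given $\mathcal G_{n-1}$, $a[n]$ and $Y_n$.

Infinitely many horizons $M$ satisfy $\E q[M]\le N+1$. Choose one with $M\ge N^5$ for which the three time averages of Section II exceed their upper limits by at most $N^{-4}$. In this proof, $\langle\cdot\rangle$ is the expectation averaged over $1\le n\le M$.

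A bit whose estimate is wrong with conditional probability $r$ has conditional entropy at most $3r\log N-\log(1-N^{-3})$. Since $k\ge3$, we get $\langle\ell_n\rangle=O(N^{-3}\log N)$. Denote $\KL_n=\sum_y\nu_n(y)\log(\nu_n(y)/\nu(y))$. The logarithm in (\ref{dyn}) has mean $\E d(X_n)-\E\KL_n$, so summing (\ref{dyn}) gives
\begin{align}
\langle\KL_n+\delta(X_n)\rangle=\gamma\langle c(X_n)-P_0\rangle+\langle\ell_n\rangle+\frac{\E S_M}{M}\le\frac{\gamma\Gamma+o(1)}{N^2}. \label{budget}
\end{align}
Thus inputs outside $\mathcal X_0$ have frequency $O(N^{-2})$.

Denote $\theta_n=\sum_y\nu_n(y)g(y)$, and let $\theta_n'$ equal $\theta_n$ if $\KL_n\le1/N$ and zero otherwise. By the Cauchy--Schwarz inequality, $\theta_n^2\le\sigma_Y^2\sum_y(\nu_n(y)-\nu(y))^2/\nu(y)$. When $\KL_n\le1/N$, the last sum is $(2+o(1))\KL_n/\log e$. Otherwise Pinsker's inequality gives $|\theta_n|=O(\sqrt N\,\KL_n)$. Hence
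\begin{align}
N^2\langle\theta_n'^2\rangle\le K+o(1),\qquad \langle|\theta_n-\theta_n'|\rangle=O(N^{-3/2}). \label{theta}
\end{align}

2) \emph{The scaling limit.} Fix $t>0$ and an integer $L$. Place a window of $L$ consecutive segments, each of $\lfloor tN^2\rfloor$ timeslots, uniformly at random in $[2,M]$, and include its position in both filtrations. At each place in the window, and just before it, a nonnegative quantity has expectation at most $1+o(1)$ times its average. By (\ref{split}) and (\ref{dyn}),
\begin{align}
S_n-S_{n-1}=\big(a[n]-\lambda-g_0(Y_n)\big)-\zeta(X_n,Y_n)-\big(g(Y_n)-\theta_n\big)-\theta_n'+r_n, \label{terms}
\end{align}
where $r_n=\log(\nu_n(Y_n)/\nu(Y_n))-\ell_n-(\theta_n-\theta_n')$. The logarithm here has conditional mean and second moment $O(\KL_n)$. So the sum of $r_n$ over a segment is $o(N)$ in probability.

The first two terms of (\ref{terms}) are bounded martingale differences for $\mathcal F_n$. The first and the third are bounded martingale differences for $\mathcal G_n$. Both statements hold after a correction for inputs outside $\mathcal X_0$, whose expected absolute sum over the window is $O(1)$.

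We identify their quadratic variations. On any fixed fraction of the window, the empirical distribution of the outputs tends in probability to $\nu$, by (\ref{budget}) and the martingale law of large numbers. By the same law, the empirical distribution of the pairs $(X_n,Y_n)$ is asymptotically that of the inputs times $W$. Since the rows indexed by $\mathcal X_0$ are linearly independent, it tends to $p\times W$. The products of $a[n]-\lambda$ with $g_0$, $\zeta$ and $g-\theta_n$ are martingale differences up to the same correction, so their averages tend to zero. The two pairs thus have limiting covariances $\mathrm{diag}(\sigma_a^2+\sigma_0^2,\sigma_Z^2)$ and $\mathrm{diag}(\sigma_a^2+\sigma_0^2,\sigma_Y^2)$ per timeslot.

Martingales whose jumps vanish uniformly, and whose quadratic variations converge in probability to a deterministic linear function, converge to a Brownian motion \cite[Thm.~7.1.4]{ek}. Conditioning on a past event of probability bounded away from zero preserves these hypotheses. The limiting increments are therefore independent of the past of the filtration concerned.

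Sum (\ref{terms}) over each segment and divide by $N$. All terms are tight. Along a subsequence we obtain random variables with
\begin{align}
x_l-x_{l-1}=B_l+\sigma_Zz_l-\sigma_Yy_l-U_l,\qquad l=1,\dots,L, \label{limit}
\end{align}
where $x_l$ is the limit of $S_n/N$ at the end of segment $l$. If $\sigma_Z=0$, the $z_l$ are adjoined independently. By the above, (\ref{Sbounds}) and (\ref{theta}), the following hold.
\begin{enumerate}
\item[(a)] $0\le x_l\le b$, $\E x_l\le1$ and $\E U_l^2\le Kt^2$.
\item[(b)] $(B_l,z_l)$ is centered Gaussian with covariance $t\,\mathrm{diag}(\sigma_a^2+\sigma_0^2,1)$, and is independent of all variables of smaller index.
\item[(c)] $(B_l,y_l)$ has the same distribution, and is independent of all $B_i,y_i,U_i$ with $i<l$.
\end{enumerate}
Note that $y_l$ may depend on $x_{l-1}$ and on the earlier $z_i$. This is the freedom that feedback provides, and it prevents a direct use of Lemma \ref{lem_fisher}.

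3) \emph{The case $\sigma_Y\le\sigma_Z$.} By (b) and (c), the sequences $(B,y)$ and $(B,z)$ have the same distribution. We can therefore use the output $y$ of one copy of (\ref{limit}) as the noise $z$ of another. Start from $(B,z^0)$ distributed as $(B,z)$. For $i=0,\dots,H-1$, draw $(x^i,U^i,z^{i+1})$ from the conditional distribution of $(x,U,y)$ given $(B,z)$, evaluated at $(B,z^i)$ and using fresh randomness. Every copy then satisfies (\ref{limit}) and (a).

By (b), the conditional distribution of $(x,U,y)$ up to index $l$ depends on $(B,z)$ only up to index $l$. By induction on $i$, the joint conditional distribution of all copies up to index $l$, given $(B,z^0)$, depends on $(B,z^0)$ only up to index $l$. Hence $(B_l,z_l^0)$ is independent of $(x_{l-1}^0,\dots,x_{l-1}^{H-1})$.

Let $\rho=\sigma_Y/\sigma_Z\le1$, and take weights $\alpha_i$ proportional to $\rho^i$ with sum 1. Denote $\bar x=\sum_i\alpha_ix^i$ and $\bar U=\sum_i\alpha_iU^i$. These satisfy (a) by convexity. Since $\alpha_i\sigma_Y=\alpha_{i+1}\sigma_Z$, the intermediate noises cancel:
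\begin{align}
\bar x_l-\bar x_{l-1}=B_l+\alpha_0\sigma_Zz_l^0-\alpha_{H-1}\sigma_Yz_l^H-\bar U_l .
\end{align}
As $H\to\infty$, we have $\alpha_0\to1-\rho$ and $\alpha_{H-1}\to0$. For large $H$, Lemma \ref{lem_fisher} therefore applies with $\xi_l=B_l+(\sigma_Z-\sigma_Y)z_l^0$, whose variance is $(\sigma_a^2+V)t$.

4) \emph{The case $\sigma_Z=0$.} Let $\tilde x_l=x_l-\min_{i\le l}x_i\in[0,x_l]$. It is a function of $B,y,U$ up to index $l$. Its increments exceed those of $x$ by nonnegative amounts with sum at most $x_0$. By (c), Lemma \ref{lem_fisher} applies with $\xi_l=B_l-\sigma_Yy_l$, whose variance is again $(\sigma_a^2+V)t$.

5) \emph{The case $0<\sigma_Z<\sigma_Y$.} Take conditional expectations in (\ref{limit}) given the sequence $B$. This removes $z$ and $y$, and $\E[x_l|B]$ depends only on $B_1,\dots,B_l$. Lemma \ref{lem_fisher} gives the bound with $w=\sigma_a^2+\sigma_0^2$.

For the other bound, take $L=1$ and denote $s=\mathrm{sign}(B_1-(\sigma_Y-\sigma_Z)y_1)$. Given $B_1$, the variables $y_1$ and $z_1$ have the same distribution, and $s$ is nonincreasing in $y_1$. The rearrangement inequality gives $\E sz_1\ge\E sy_1$. Multiply (\ref{limit}) by $s$ and denote $b_0=\min\{b,2\}$. Then
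\[
\sqrt{2(\sigma_a^2+V)t/\pi}\le\E|x_1-x_0|+\E|U_1|\le b_0+t\sqrt K .
\]
The choice $t=2\pi b_0^2/(\sigma_a^2+V)$ gives $\sqrt K\ge(\sigma_a^2+V)/(2\pi b_0)$. Since $J(b)\le4\pi^2/b_0^2$, the proof is complete.
\end{IEEEproof}

As $2\pi^2<20$, the bounds of Theorems \ref{thm_upper} and \ref{thm_lower} differ by less than a factor of 20 in delay for every regular channel. In the first two cases they coincide.

\begin{corollary}\label{cor}
Let the channel be regular, with $\sigma_Y\le\sigma_Z$ or $\sigma_Z=0$. Then for every $k\ge3$ and $b\in(0,\infty]$,
\begin{align}
\lim_{D\to\infty}(\lambda D)^2\big(P^*(D)-P_0\big)=\kappa J(b)(\sigma_a^2+V)^2/8 . \label{law}
\end{align}
For $b=\infty$ this is (\ref{main}). For $b\le2$ it reads $Q^2(P^*-P_0)\to\pi^2\kappa(\sigma_a^2+V)^2/2$.
\end{corollary}

On the Gaussian channel, the noise and the optimal output are both Gaussian, so their self-informations have equal variance. This suggests $V=0$, which we prove directly.

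\begin{theorem}\label{thm_gauss}
Let $Y=X+Z$ with $Z\sim\mathcal N(0,1)$ and $c(x)=x^2$. Denote $P(r)=4^r-1$. Then (\ref{law}) holds with $P_0=P(\lambda)$, $\kappa=P''(\lambda)$ and $V=0$.
\end{theorem}

\begin{IEEEproof}
1) \emph{Lower bound.} Define $\Gamma$, $K$, $S_n$, $\ell_n$ and $M$ as in the preceding proof, with densities for the outputs. Take conditional expectations in (\ref{dyn}) given all arrival counts. The backlog becomes a causal function of the counts with values in $[0,Q]$. The logarithm becomes a conditional mutual information $\lambda+\theta_n\ge0$. Because the Gaussian maximizes entropy, $\E P(\lambda+\theta_n)\le\E X_n^2$. Summing (\ref{dyn}) gives $\langle\theta_n\rangle=o(N^{-2})$, hence
\[
\langle P(\lambda+\theta_n)-P_0-P'(\lambda)\theta_n\rangle\le(\Gamma+o(1))N^{-2}.
\]
The quantity in brackets is at least a positive multiple of $\theta_n^2$, and equals $(\kappa/2+o(1))\theta_n^2$ when $|\theta_n|\le N^{-1/2}$. Truncation at this level gives (\ref{theta}). Take the scaling limit as before, using only the central limit theorem for the arrivals. It satisfies Lemma \ref{lem_fisher} with $w=\sigma_a^2$.

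2) \emph{Upper bound.} Use the frames of Theorem \ref{thm_upper} with $T=1$ and $w=\sigma_a^2$. Set $I_0=0$, $I_{n+1}=I_n+\lambda-u_n$ and $S_n=A_n-I_n$, with $u_n$ as in Lemma \ref{lem_steer}. Both ends know these quantities. If $S_n/N$ leaves the interval of that lemma, the encoder is silent and the receiver guesses for the rest of the frame.

Otherwise we run the recursion of \cite{sk} on the truncation $\Theta_n$ of $\Theta$ to $A_n$ digits. Let $\hat\Theta_0=0$, $e_n=2^{I_n}(\Theta_n-\hat\Theta_n)$ and $\Pi_n=P(\lambda-u_n)$. Send $X_{n+1}=\sqrt{\Pi_n}\,e_n$, and update
$\hat\Theta_{n+1}=\hat\Theta_n+2^{-I_n}\sqrt{\Pi_n}\,Y_{n+1}/(1+\Pi_n)$. Then
\[
e_{n+1}=\frac{e_n-\sqrt{\Pi_n}\,Z_{n+1}}{\sqrt{1+\Pi_n}}+2^{I_{n+1}}(\Theta_{n+1}-\Theta_n),
\]
and the last term is $O(2^{-S_n})=2^{-\Omega(N)}$. Given the counts, $e_n$ is thus a centered Gaussian of variance $1-4^{-I_n}$, plus an independent term bounded by $2^{-I_n}+2^{-\Omega(N)}$.

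The expected power in timeslot $n+1$ is therefore at most $\E\Pi_n$ plus a negligible amount. Moreover, $|e_n|\le m$ throughout the frame except with negligible probability. The receiver releases the digits of $\hat\Theta_n$ up to index $I_n-2m$. The error rate and the delay are bounded as in Theorem \ref{thm_upper}. By Lemma \ref{lem_steer}, the power is at most $P_0+N^{-2}(\frac\kappa2\sigma_a^4\int\psi'^2+o(1))$.
\end{IEEEproof}

The proof shows that on the Gaussian channel the best feedback code behaves, to this order, like a scheduler whose table is Shannon's formula, although a timeslot is a single channel use.

\section{Numerical Results}
We evaluate the formulas for on-off signalling, $c(x)=x$, over a binary symmetric channel with crossover probability $0<\epsilon<1/2$. Let $H_2$ be the binary entropy. For $0<\lambda<1-H_2(\epsilon)$ the channel is regular, and $\nu(1)<1/2$ is determined by $H_2(\nu(1))=H_2(\epsilon)+\lambda$. Here $g_0=0$, $g=-\log\nu(y)-H_2(\nu(1))$ and $\zeta=\log W(y|x)+H_2(\epsilon)$. Therefore
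\begin{align}
V=\big(v(\epsilon)-v(\nu(1))\big)^2,\qquad v(r)=\sqrt{r(1-r)}\,\log\frac{1-r}{r}.
\end{align}
The function $v$ decreases on $[0.09,0.5]$, so Corollary \ref{cor} applies at every load when $\epsilon\ge0.09$. For smaller $\epsilon$ it applies at all sufficiently high loads.

The table below takes $\epsilon=0.11$ and Bernoulli arrivals of single bits. The last column is the factor by which the delay needed for a small excess power is underestimated if $V$ is ignored. It can be seen that $V$ is well below the usual dispersion $\E\Var(j|X)$, and that it can still exceed the variance of the traffic.
\begin{center}
\begin{tabular}{cccccc}
\hline
$\nu(1)$ & $\lambda$ & $\sigma_a^2$ & $V$ & $\E\Var(j|X)$ & $1+V/\sigma_a^2$\\
\hline
0.2 & 0.222 & 0.173 & 0.021 & 0.374 & 1.12\\
0.3 & 0.381 & 0.236 & 0.147 & 0.667 & 1.62\\
0.4 & 0.471 & 0.249 & 0.432 & 0.836 & 2.73\\
\hline
\end{tabular}
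\end{center}

\section{Conclusion}
We have studied the delay-power tradeoff at large delay over all feedback codes, with arrival counts known at both ends, shared randomness, and a polynomially small bit error rate. The excess power follows a square-root law in which a channel variance $V$ is added to the variance of the arrivals. The constant is exact for regular discrete channels with $\sigma_Y\le\sigma_Z$ or $\sigma_Z=0$, and for the Gaussian channel, where $V=0$. For the other regular channels the delay is determined to within a factor of 20. The exact constant for those channels remains open. So does the case in which the receiver must learn the arrival counts through the channel, which involves the protocol information of \cite{gallager}.

\end{document}
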